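\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage[numbers, sort]{natbib}
\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{A Short Existence Proof for Variational Obstacle Avoidance\\ with Applications to Safety Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Goodman and Colombo that the variational obstacle avoidance problem on a complete Riemannian manifold has a global minimizer. We regard the velocity of a curve as a path in the tangent bundle, where the action becomes the ordinary energy for the Sasaki metric plus a continuous term. One scalar inequality then yields a limit curve, its regularity, and its minimality, with no weak convergence and no differential equation to solve. We also recover the known conditions under which minimizers keep a prescribed distance from an obstacle.
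\end{abstract}

\section{Introduction}

Motion planning for robots and vehicles often calls for a curve on a manifold that joins two prescribed states with little effort. When effort is measured by the total squared covariant acceleration, the optimal curves are the \textit{Riemannian cubics} \cite{noakes, CroSil}. Obstacles can be taken into account by adding to the cost an artificial potential that penalizes proximity to them, and necessary conditions for the resulting problem were found in \cite{BCC}. Goodman and Colombo proved that this problem has a global minimizer on every complete connected Riemannian manifold, for every smooth non-negative potential \cite[Theorem 4.2]{GC}. Their safety guarantees concern these minimizers. The purpose of this paper is to give a simpler proof of the existence theorem.

Existence without a potential goes back to Giamb\`o, Giannoni and Piccione \cite{GGP}, and three methods are in use. The first verifies the Palais--Smale condition on a Hilbert manifold of curves \cite{GGP, Schrader, CollAvoid}. The second bounds a minimizing sequence in $H^2$ chart by chart, extracts a weak limit, and then passes to the limit in the Christoffel terms and in the varying metric. This is the route of \cite{GC}, which takes its compactness lemma from \cite{CollAvoid}; see also \cite{HRW, CGP}. (Curves on submanifolds of Euclidean space can be treated extrinsically \cite{Wallner}, but reducing to that setting takes Nash's embedding theorem.) The third method, the most economical that we know of, is due to Hardering and Wirth \cite[Proposition 9]{HW}. They parallel transport the velocities to one tangent space and take a weak $H^1$ limit there. They then rebuild a curve by solving a nonlinear differential equation for the curve and its parallel frame on the whole time interval, and recover the endpoint conditions from a Gronwall estimate.

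This paper makes two contributions. (1) We prove the existence theorem in full by applying the Arzel\`a--Ascoli theorem once, to the velocities viewed as paths in the tangent bundle. The inequality that gives equicontinuity survives in the limit, where it gives both the $H^2$ regularity and the minimality of the limit curve. No weak compactness, Sobolev estimate in charts, parallel transport, differential equation or embedding is needed. (2) We deduce the safety guarantees of \cite{GC} from the same speed bound, by the method of \cite{CollAvoid}, so that they too have a self-contained proof.

The ingredients are classical. The metric on the tangent bundle is Sasaki's \cite{Sasaki}. The energy of a velocity curve in this metric is the action of the cubics in tension studied in \cite{SLCC}. This correspondence is known, and \cite{CamGoo} extends it to quintics. Lemma \ref{lem} is the usual compactness statement from the direct method for geodesics, and our proof of it adapts the criterion of Hellinger and F.~Riesz for a function to have a square-integrable derivative (see \cite{RN}). What we have not seen elsewhere is the reduction of the second-order existence theorem to this first-order statement.

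\section{Preliminaries on Riemannian Geometry}\label{sec: prelim}

Fix $T>0$, and let $M$ be a connected Riemannian manifold with distance $\rho$. A curve $\gamma:[0,T]\to M$ is \textit{absolutely continuous} if, over finite families of non-overlapping intervals $[s_i,t_i]$, the sum $\sum_i\rho(\gamma(s_i),\gamma(t_i))$ tends to $0$ with $\sum_i(t_i-s_i)$. Charts are locally bi-Lipschitz, so this is the same as absolute continuity in coordinates. Such a curve is differentiable almost everywhere, and
\begin{equation}\label{speed}
\rho(\gamma(s),\gamma(t))\le\int_s^t\|\dot\gamma\|\,du\quad\text{for } s<t,
\qquad
\|\dot\gamma(s)\|=\lim_{t\downarrow s}\frac{\rho(\gamma(s),\gamma(t))}{t-s}\quad\text{for a.e. } s.
\end{equation}
The first formula says that distance is at most length. The second holds because $\rho(x,y)=\|\exp_x^{-1}y\|$ for $y$ near $x$. The \textit{energy} of $\gamma$ is $\En(\gamma):=\int_0^T\|\dot\gamma\|^2dt$.

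Now let $(Q,g)$ be a connected Riemannian manifold with distance $d$, and let $\frac{D}{dt}$ denote the Levi-Civita covariant derivative along a curve. A curve $W$ in $TQ$ is a vector field along its projection $q$ to $Q$. The \textit{Sasaki metric} on $TQ$ is defined by declaring the squared speed of $W$ to be
\begin{equation}\label{sasaki}
\|\dot W\|^2:=\|\dot q\|^2+\Big\|\frac{DW}{dt}\Big\|^2 .
\end{equation}
In coordinates $(x,w)$ on $TQ$, with Christoffel symbols $\Gamma$, the right side is $\|\dot x\|_x^2+\|\dot w+\Gamma_x(\dot x,w)\|_x^2$. This is a positive definite quadratic form in $(\dot x,\dot w)$ depending smoothly on $(x,w)$, so \eqref{sasaki} does define a Riemannian metric. We need nothing about it beyond this definition.

A curve $q:[0,T]\to Q$ is of \textit{class $H^2$} if, in charts, it is $C^1$ with absolutely continuous first derivative and square-integrable second derivative. Since $\dot q$ reads $(x,\dot x)$ in coordinates, this says exactly that $q$ is $C^1$ and that $\dot q:[0,T]\to TQ$ is absolutely continuous with finite energy.

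We use three textbook theorems.
\begin{itemize}
\item \textit{Hopf--Rinow.} In a complete connected Riemannian manifold, closed bounded sets are compact.
\item \textit{Arzel\`a--Ascoli.} An equicontinuous sequence of maps from $[0,T]$ to a compact metric space has a uniformly convergent subsequence.
\item \textit{Lebesgue.} A non-decreasing function $E:[0,T]\to\R$ is differentiable almost everywhere, and $\int_0^TE'\,dt\le E(T)-E(0)$.
\end{itemize}

\section{Variational Obstacle Avoidance Problem}\label{sec: problem}

From now on $Q$ is complete and connected. Given $v_0\in T_{q_0}Q$ and $v_T\in T_{q_T}Q$, let $\Omega$ be the set of curves $q:[0,T]\to Q$ of class $H^2$ such that
$$q(0)=q_0,\qquad \dot q(0)=v_0,\qquad q(T)=q_T,\qquad \dot q(T)=v_T.$$
This set is non-empty: join a short smooth initial arc to a short smooth final arc by a piecewise smooth path, and round off the corners. Let $V:Q\to[0,\infty)$ be a continuous function, the \textit{artificial potential} (in \cite{GC} it is assumed smooth), and put
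$$J(q):=\frac12\int_0^T\Big(\Big\|\frac{D\dot q}{dt}\Big\|^2+V(q)\Big)dt .$$

\textbf{Variational obstacle avoidance problem:} Minimize $J$ over $\Omega$.

\vspace{.2cm}

We record two properties of $J$. First, define a continuous function $U$ on $TQ$ by $U(v):=V(x)-\|v\|^2$ for $v\in T_xQ$. Taking $W=\dot q$ in \eqref{sasaki} gives
\begin{equation}\label{lift}
2J(q)=\En(\dot q)+\int_0^TU(\dot q)\,dt,
\qquad\text{where}\qquad
\En(\dot q)=\int_0^T\Big(\|\dot q\|^2+\Big\|\frac{D\dot q}{dt}\Big\|^2\Big)dt .
\end{equation}

Second, $J$ controls the speed (compare \cite[Proposition 8]{HW}). For $q\in\Omega$, the function $\|\dot q\|$ is absolutely continuous, and its derivative is at most $\|\frac{D\dot q}{dt}\|$ almost everywhere. Indeed, where $\dot q\ne0$ the derivative equals $g(\frac{D\dot q}{dt},\dot q)/\|\dot q\|$, and at an interior zero of $\dot q$ it vanishes if it exists. By the Cauchy--Schwarz inequality and $V\ge0$,
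\begin{equation}\label{bound}
\|\dot q(t)\|\le\|v_0\|+\sqrt{2TJ(q)}\qquad\text{for all } t\in[0,T].
\end{equation}

\section{Existence of global minimizers}\label{sec: existence}

In view of \eqref{lift}, we only need to understand sequences of curves with bounded energy. We do this in a lemma, which is then applied with $M=TQ$.

\begin{lemma}\label{lem}
Let $K$ be a compact subset of a connected Riemannian manifold $M$, and let $\gamma_n:[0,T]\to K$ be absolutely continuous curves with $\En(\gamma_n)\le C<\infty$. Then, along a subsequence, $\gamma_n$ converges uniformly to an absolutely continuous curve $\gamma$ with $\En(\gamma)\le\liminf_n\En(\gamma_n)$.
\end{lemma}

\textit{Proof:} Put $E_n(t):=\int_0^t\|\dot\gamma_n\|^2du\in[0,C]$. By \eqref{speed} and the Cauchy--Schwarz inequality,
\begin{equation}\label{key}
E_n(s)+\frac{\rho(\gamma_n(s),\gamma_n(t))^2}{t-s}\le E_n(t)\qquad\text{for } s<t.
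\end{equation}
In particular $\rho(\gamma_n(s),\gamma_n(t))^2\le C(t-s)$, so by Arzel\`a--Ascoli we may pass to a subsequence converging uniformly to a curve $\gamma$. Put $E(t):=\liminf_nE_n(t)\in[0,C]$. Taking lower limits in \eqref{key} gives
\begin{equation}\label{keylimit}
\frac{\rho(\gamma(s),\gamma(t))^2}{t-s}\le E(t)-E(s)\qquad\text{for } s<t.
\end{equation}
Thus $E$ is non-decreasing, and for non-overlapping intervals $[s_i,t_i]$,
$$\sum_i\rho(\gamma(s_i),\gamma(t_i))\le\sum_i\sqrt{\big(E(t_i)-E(s_i)\big)(t_i-s_i)}\le\Big(C\sum_i(t_i-s_i)\Big)^{1/2}.$$
Hence $\gamma$ is absolutely continuous. Dividing \eqref{keylimit} by $t-s$ and letting $t\downarrow s$ gives $\|\dot\gamma(s)\|^2\le E'(s)$ for almost every $s$. Integrating, $\En(\gamma)\le E(T)=\liminf_n\En(\gamma_n)$. $\hfill\square$

\begin{theorem}[{\cite[Theorem 4.2]{GC}}]\label{main}
There is a curve $q\in\Omega$ with $J(q)=\inf_\Omega J$.
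\end{theorem}

\textit{Proof:} Choose $q_n\in\Omega$ with $J(q_n)\to\inf_\Omega J$, and $c$ with $2J(q_n)\le c$ for all $n$. By \eqref{bound}, $\|\dot q_n\|\le b:=\|v_0\|+\sqrt{cT}$. So the curves $\dot q_n$ have energy $\En(\dot q_n)\le b^2T+c$ and take values in
$$K:=\{v\in T_xQ\ :\ d(x,q_0)\le bT,\ \|v\|\le b\}\subset TQ,$$
which is compact by Hopf--Rinow. By Lemma \ref{lem}, along a subsequence, $\dot q_n$ converges uniformly to an absolutely continuous curve $W$ in $K$ with $\En(W)\le\liminf_n\En(\dot q_n)$.

Let $q$ be the projection of $W$ to $Q$, so that $q_n\to q$ uniformly. Near any given time, $q$ and all but finitely many $q_n$ lie in one chart. There the identity $q_n(t)-q_n(s)=\int_s^t\dot q_n\,du$ passes to the limit, so $q$ is $C^1$ and $\dot q=W$. Since $W$ is absolutely continuous, has finite energy, and runs from $v_0$ to $v_T$, we have $q\in\Omega$.

Finally, $U(\dot q_n)\to U(\dot q)$ uniformly, because $U$ is continuous on the compact set $K$. Therefore \eqref{lift} gives $J(q)\le\liminf_nJ(q_n)=\inf_\Omega J$. $\hfill\square$

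\begin{remark}
The proof also works for a lower semi-continuous potential $V:Q\to[0,+\infty]$, provided that $J$ is finite somewhere on $\Omega$: in the last step, apply Fatou's lemma to $\int_0^TV(q_n)\,dt$. This allows $V=+\infty$ on an open obstacle. Likewise, the conditions at time $T$ may be replaced by any feasible constraints that are preserved under uniform convergence of $\dot q$ in $TQ$. Prescribing knot points $q(t_i)=p_i$ and taking $V=0$ gives \cite[Theorem 1.6]{CGP}.
\end{remark}

\section{The Obstacle Avoidance Task}\label{sec: avoidance}

The proof of existence is now complete. In this section we derive the safety guarantees of \cite[Section 5]{GC} from \eqref{bound}. The idea is that of \cite[Proposition 2]{CollAvoid}: a curve of bounded speed cannot cheaply cross a region of high potential. The obstacle is any non-empty set $P\subset Q$, possibly a single point. We say that $q$ \textit{avoids $P$ with tolerance $r$} if $d(q(t),P)>r$ for all $t$. Fix $0<r<R$, and suppose that there is a \textit{reference trajectory} $\hat q\in\Omega$ with $d(\hat q(t),P)\ge R$ for all $t$.

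\begin{proposition}\label{prop}
Let $r<r^\ast<R$, $c\ge2J(\hat q)$ and $b:=\|v_0\|+\sqrt{cT}$. Suppose that $V(x)\ge V^\ast>\frac{cb}{2(r^\ast-r)}$ whenever $d(x,P)<r^\ast$. Then every minimizer of $J$ avoids $P$ with tolerance $r$.
\end{proposition}

\textit{Proof:} A minimizer $q$ has $2J(q)\le c$, so $\|\dot q\|\le b$ by \eqref{bound}. Its endpoints are at distance at least $R$ from $P$. If $d(q(t),P)\le r$ for some $t$, then $q$ covers a length of at least $r^\ast-r$ inside $\{d(\cdot,P)<r^\ast\}$ before time $t$, and again after it. Hence $2(r^\ast-r)V^\ast\le\int_0^TV(q)\|\dot q\|\,dt\le cb$, a contradiction. $\hfill\square$

\vspace{.2cm}

If $\hat q$ has covariant acceleration at most $a$ in norm and $V\le V^-$ along $\hat q$, we may take $c=(a^2+V^-)T$. Since $b\le\sqrt{cT}+\sqrt{cT+\|v_0\|^2}$, this contains \cite[Proposition 2]{GC}. The potentials of \cite{GC} are built from the profiles
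$$\beta_k(s):=\begin{cases}\exp\Big(1-\frac{1}{1-(s/R)^{2k}}\Big)&0\le s<R,\\ 0&s\ge R,\end{cases}\qquad k=1,2,\dots$$

\begin{corollary}\label{cor}
Put $\delta:=(R-r)/3$, and consider either of the following potentials:
\begin{enumerate}
\item $V(x)=\tau\beta_k(d(x,P))$;
\item $V(x)=\tau\sum_i\beta_k(d(x,p_i))$, where $P$ is totally bounded and $\{p_i\}\subset P$ is a finite set whose $\delta$-balls cover $P$.
\end{enumerate}
There is $\tau^\ast>0$ such that, for all $\tau>\tau^\ast$ and $k\ge1$, the functional $J$ has a minimizer and every minimizer avoids $P$ with tolerance $r$.
\end{corollary}

\textit{Proof:} Both potentials are continuous, so Theorem \ref{main} gives a minimizer. Both vanish along $\hat q$, so $c:=2J(\hat q)$ does not depend on $\tau$ or $k$. Take $r^\ast:=r+\delta$. A point $x$ with $d(x,P)<r^\ast$ is within $R-\delta$ of $P$ and, in the second case, of some $p_i$. As $\beta_k(s)$ is non-increasing in $s$ and non-decreasing in $k$, we get $V(x)\ge\tau\beta_1(R-\delta)$. Since $\beta_1(R-\delta)>0$, Proposition \ref{prop} applies once $\tau$ is large. $\hfill\square$

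\begin{remark}
Corollary \ref{cor} contains Corollaries 1 and 2 and Proposition 3 of \cite{GC}, the last of which is stated there for $r<R/2$.
\end{remark}

\section{Conclusions and Future Work}

Viewed on the tangent bundle, the obstacle avoidance action is an energy plus a continuous term. The existence of minimizers therefore follows from the speed bound \eqref{bound} and the elementary inequality \eqref{key}, and the speed bound also yields the safety guarantees. A natural next step is to apply Lemma \ref{lem} to the Sasaki-type metrics of \cite{CamGoo}, in order to treat actions of higher order in the same way.

\end{document}
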